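\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Near-Optimal Domain-Size Generalization for Rescaled, Regularized Markov Logic Networks with Binary Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Domain-Size Generalization}
\institute{}
\maketitle

\begin{abstract}
Markov Logic Networks (MLNs) are often trained on a small subsample and used on a much larger population. We bound what this costs in log-likelihood. The population is an arbitrary relational structure, and the subsample is induced by $n$ uniformly chosen elements. The MLN may have quantifier-free formulas with any number of variables, evidence of any arity, and latent predicates. Its weights are rescaled with the domain size by an explicit rule, and their parameter variance is bounded. If the query and latent predicates are at most binary, then with high probability the per-atom log-losses on the subsample and on the population differ by $O(n^{-1/2}\log^4 n)$, uniformly in the weights and in the size of the population. Hence maximum likelihood on the subsample is, within the same order of error, as good as maximum likelihood on the population under the same variance bound. In the worst case, no learner improves this rate by more than the logarithmic factor. Without the variance bound, even half of the population can be too small a sample. For predicates of higher arity we prove a slower polynomial rate, and show that the two losses can differ by $n^{-1/4-o(1)}$.
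\end{abstract}

\section{Introduction}
A model of a social network or a knowledge base is usually fitted to the part that was collected, or to a part small enough for inference to be feasible. It is then applied to the whole. For Markov Logic Networks (MLNs) \cite{RD} this practice is hard to justify. Outside restricted fragments these models are not \emph{projective}: the distribution on a small domain is not the marginal of the distribution on a large one \cite{SR,JS18}.

Chen, Weitk\"amper and Malhotra \cite{CWM} bounded this discrepancy by the spread of the weights, which they call the \emph{parameter variance}. In their experiments, reducing the parameter variance raised the likelihood of larger target sets. However, their bound grows with the number of unseen elements. It also concerns the probability of the subsample, while their experiments measure the probability of the larger structure. This leaves the question open in the form in which it is tested: \emph{how large must a subsample be for the weights learned on it to be almost as good, on the whole population, as weights learned on the whole population?}

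We answer this question up to logarithmic factors for quantifier-free MLNs whose query and latent predicates are at most binary. This setting covers collective classification, link prediction and generative learning of multi-relational graphs, with formulas such as transitivity. We assume nothing about the population. The subsample is uniform, the loss is measured per ground atom, and the weights are rescaled as in equation \eqref{eq:scale}. Theorem \ref{th:main} and Corollary \ref{cor:learn} show that $\tilde O(\varepsilon^{-2})$ elements suffice to come within $\varepsilon$ of the best weights of bounded parameter variance, however large the population is. Proposition \ref{prop:rate} shows that $\Omega(\varepsilon^{-2})$ elements can be necessary, and Proposition \ref{prop:unbounded} shows that the variance bound cannot be dropped. For higher arities, we prove that polynomially many elements suffice.

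The difficulty lies in the partition functions. They depend on the observed data and sum over the values of about $n^2$ atoms, which can adapt to the accidents of a sample of only $n$ elements. This overfitting is real. Theorem \ref{th:lower} shows that for large weights it can reach $n^{-1/4-o(1)}$ times the parameter variance. Our main finding is that for binary predicates a bound on the parameter variance restores the rate $n^{-1/2+o(1)}$ of independent data, while for ternary predicates it does not.

The proof grows the subsample into the population one element at a time. The contribution of a new element is the value of an optimization problem over its own atoms. When the parameter variance is bounded, this value is a maximum of strongly concave problems indexed by a parameter of bounded dimension. It can therefore be estimated to accuracy $\delta$ from only $\tilde O(\delta^{-2})$ bits about the old elements, and this limits the overfitting.

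\section{Related work}
Projectivity was studied for exponential random graphs in \cite{SR} and for relational models in \cite{JS18,JS20}. Adaptive MLNs \cite{JBB} and Domain-Size Aware MLNs (DA-MLNs) \cite{MBGS} let the weights depend on the domain size. Weitk\"amper \cite{W} and Koponen \cite{K} discuss the shortcomings of such rescalings and the lack of a criterion for choosing one. Ku\v{z}elka et al.\ \cite{KWDS} estimate formula statistics from a subsample, but the weights must then be fitted on the large domain. In our setting all learning takes place on the subsample.

The closest technical results concern the sampling of dense optimization problems with one variable per element. Alon et al.\ \cite{AFKK} estimate the optimum of a dense constraint satisfaction problem from $\tilde O(\varepsilon^{-4})$ variables. This was recently improved to $O(\varepsilon^{-2})$ by Bei and Wu \cite{BW}, and for Max-Cut also in \cite{BK,He}. Jain, Koehler and Mossel \cite{JKM} estimate the free energy of a dense Markov random field from $\tilde O(\varepsilon^{-8})$ vertices. In our terms, these results treat unary query predicates. For optimization over edges, Carenini and Seth \cite{CS} obtain polynomial bounds for estimating the distance to a testable property. Our polynomial bound for general arity is in the same spirit. To our knowledge, the near-optimal rate for free energies with one variable per \emph{pair}, and the resulting learning guarantee, are new.

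We borrow several ideas. Adding one element at a time is the cavity method \cite{ASS}, and is close to the greedy analysis of \cite{MS}. Fixing a few linear statistics to obtain a concave problem appears in \cite{JKM}. Our estimator is an antithetic multilevel Monte Carlo scheme \cite{Giles}. Lemma \ref{lem:mf} combines a minimax argument of Augeri \cite{Aug} with the perturbation bound of Hazan and Jaakkola \cite{HJ}. The construction in Theorem \ref{th:lower} is modelled on the Merlin--Arthur protocol of Aaronson and Wigderson \cite{AW}.

\section{Background}
\subsection{Basic Definitions}
We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$, and $\avg$ denotes a uniform average. The probability vectors on a finite set $\Sigma$ form the simplex $\Delta(\Sigma)$, and $\Ent$ is the Shannon entropy. We use
\[
\lse(h)=\log\sum_{c\in\Sigma}e^{h(c)}=\max_{x\in\Delta(\Sigma)}\{\langle h,x\rangle+\Ent(x)\}.
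\]
The letters $C$ and $c_0$ denote positive constants that may change from line to line. They depend only on the language and formulas of the MLN, or on the parameters $k,r,q,j$ introduced below. They never depend on the domain sizes, the population or the weights.

\subsection{First-Order Logic}
We fix a finite relational language whose predicates have positive arity. A \emph{world} $\omega$ on a finite domain assigns a truth value to each ground atom. For a subset $U$ of the domain, $\omega\downarrow U$ is the restriction to the atoms with all arguments in $U$. Formulas contain no quantifiers, constants or function symbols. As in \cite{CWM}, and without loss of generality, distinct variables are grounded to distinct elements. If $\phi_i$ has $k_i$ variables and $\omega$ has $n$ elements, then $t_i(\omega)\in[0,1]$ is the number of true groundings of $\phi_i$ divided by $(n)_{k_i}$.

\subsection{Probabilistic Tools}
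For a class $\mathcal G$ of real functions on a finite set $W$, and independent uniform signs $\epsilon_i$, put
\[
\Rad_p(\mathcal G)=\max_{w_1,\dots,w_p\in W}\ \E\sup_{G\in\mathcal G}\frac1p\sum_{i=1}^p\epsilon_iG(w_i).
\]
We use four standard facts. See \cite[Ch.~26--27]{SSBD} for (F2) and \cite[Ch.~5--6]{Ser} for (F4).
\begin{description}
\item[(F1)] Let $S$ be a uniform $n$-subset of a finite set. If exchanging one element changes $\psi(S)$ by at most $b/n$, then $\Pr(|\psi(S)-\E\psi(S)|\ge z)\le2e^{-nz^2/(2b^2)}$. This is Azuma's inequality.
\item[(F2)] If $\mathcal G$ is finite and bounded by $b$, then $\Rad_p(\mathcal G)\le b\sqrt{2\log|\mathcal G|/p}$. More generally, let $\delta_0\ge\delta_1\ge\cdots$, where $\delta_0$ bounds $\mathcal G$. If on any $p$ points $\mathcal G$ has a $\delta_J$-net of size $N_J$ in the empirical $L^2$ norm, then
\[
\Rad_p(\mathcal G)\le\delta_{J^*}+C\sum_{J=1}^{J^*}\delta_{J-1}\sqrt{\log N_J/p}.
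\]
\item[(F3)] If $(u_1,\dots,u_p,v_1,\dots,v_p)$ is a uniform tuple of distinct elements of $W$, then $\E\sup_G\frac1p\sum_i(G(u_i)-G(v_i))\le2\Rad_p(\mathcal G)$. Indeed, swapping $u_i$ and $v_i$ preserves the law of the tuple.
\item[(F4)] Let $\mu$ be the empirical measure of $t$ independent samples from $\nu$. Let $\kappa$ be a function of $j$ arguments with $|\kappa|\le b$, and let $Y=\int\kappa\,d\mu^j-\int\kappa\,d\nu^j$. Then $\E Y^4\le Cb^4/t^2$. Moreover, $\E(Y-\int\psi\,d\mu)^2\le Cb^2/t^2$ for a function $\psi$ with $\int\psi\,d\nu=0$ that does not depend on $t$.
\end{description}

\section{Learning in Markov Logic}
The predicates are divided into \emph{evidence}, \emph{query} and \emph{latent} predicates. Evidence is conditioned on, query predicates are predicted, and latent predicates are never observed. Generative learning is the case without evidence. Let $r$ be the largest arity of a query or latent predicate. Fix formulas $\phi_1,\dots,\phi_D$, and let $k=\max\{3,r,k_1,\dots,k_D\}$.

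Given parameters $\theta\in\R^D$, on a domain of size $n\ge k$ we give $\phi_i$ the weight
\begin{equation}\label{eq:scale}
a_i(n)=\theta_i\binom nr\Big/(n)_{k_i}.
\end{equation}
The MLN thus assigns to a world $\omega$ a probability $P^{(n)}_\theta(\omega)$ proportional to $\exp(\binom nr f_\theta(\omega))$, where $f_\theta=\sum_i\theta_it_i$. Note that $f_\theta(\omega)$ is the average of $f_\theta(\omega\downarrow K)$ over the $k$-subsets $K$ of the domain.

\begin{example}
Let $\mathtt{Coauthor}$ be evidence, $\mathtt{Advises}$ a query predicate, and $\mathtt{Senior}$ latent. Then $r=2$, and the following weights are instances of \eqref{eq:scale}:
\begin{align*}
\theta_1/2&\qquad\mathtt{Senior}(x)\land\mathtt{Coauthor}(x,y)\to\mathtt{Advises}(x,y)\\
\theta_2/(2n-4)&\qquad\mathtt{Advises}(x,y)\land\mathtt{Coauthor}(y,z)\to\mathtt{Advises}(x,z)
\end{align*}
\end{example}

\begin{definition}[parameter variance]
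Let $\beta(\theta)$ be the maximum minus the minimum of $f_\theta$ over the worlds of size $k$, and let $\Theta_B=\{\theta:\beta(\theta)\le B\}$.
\end{definition}
If all formulas are written with $k$ variables, this is the quantity $\log(w_k^{max}/w_k^{min})$ of \cite{CWM}, up to the rescaling. It is a seminorm, and $\beta(\theta)\le\|\theta\|_1$. So both L1 and L2 constraints control it.

A \emph{population} is any assignment $\omega=(\omega_E,\omega_Q)$ to the evidence and query atoms on $V=[N]$. The \emph{per-atom log-loss} on a subset $U\subseteq V$ is
\[
L_U(\theta)=-\binom{|U|}r^{-1}\log P^{(|U|)}_\theta\bigl(\omega_Q\downarrow U\bigm|\omega_E\downarrow U\bigr),
\]
where the latent atoms are summed out. Up to a constant factor, the normalization is the number of query and latent atoms. A \emph{learner} sees $\omega\downarrow S$ for a uniform $n$-subset $S$ of $V$, and outputs $\hat\theta$. Its goal is to make $L_V(\hat\theta)$ small.

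\section{Free Energies Across Domain Sizes}
We first rewrite the loss in terms of free energies. We then compute the effect of adding one element, and show that this effect can be estimated from little information.

\begin{definition}[labelling problem]
A labelling problem on $V$ with arity $r\ge0$, width $k\ge r$ and strength $\beta\ge1$ has nonempty alphabets $\Sigma_0,\dots,\Sigma_r$ of size at most $q$. A \emph{labelling} $\sigma$ of $U\subseteq V$ gives each $A\subseteq U$ with $|A|\le r$ a label $\sigma_A\in\Sigma_{|A|}$. For each $k$-set $K$, the problem has a function $f_K$ of the labels of the subsets of $K$, with values in $[0,\beta]$.
\end{definition}
A \emph{soft labelling} $x$ has labels $x_A\in\Delta(\Sigma_{|A|})$, and $f_K(x)$ is the mean of $f_K$ under independent labels with these laws. For $|U|\ge k$ let $H_U=\avg_{K\subseteq U}f_K$. The \emph{free energy} and the \emph{mean-field value} are
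\begin{align*}
F(U)&=\binom{|U|}r^{-1}\log\sum_\sigma\exp\Bigl(\binom{|U|}rH_U(\sigma)\Bigr),\\
M(U)&=\max_x\Bigl\{H_U(x)+\avg_{A\subseteq U,\,|A|=r}\Ent(x_A)\Bigr\}.
\end{align*}

\begin{lemma}\label{lem:loss}
Fix a population, $B\ge1$ and $\theta\in\Theta_B$. There are two labelling problems of arity $r$, width $k$ and strength $B$, with $q$ depending only on the language, whose free energies satisfy $L_U(\theta)=F_1(U)-F_2(U)$ whenever $|U|\ge k$. Moreover, $|L_U(\theta)-L_U(\theta')|\le\beta(\theta-\theta')$ for all $\theta'$.
\end{lemma}
\begin{proof}
In the first problem, the label of $A$ lists the truth values of the query and latent atoms whose set of arguments is exactly $A$. Here $A$ is identified with $[|A|]$ in increasing order. In the second problem, it lists only the latent atoms. In both, $f_K$ is $f_\theta-\min f_\theta$, evaluated on the world on $K$ that the labels and the population determine. The two sums are the denominator and the numerator of the conditional probability, up to a common factor.

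Replacing $f_{\theta'}$ by $f_\theta$ changes the normalized logarithms of numerator and denominator by amounts in $[\min f_{\theta-\theta'},\max f_{\theta-\theta'}]$. This gives the last claim. \qed
\end{proof}

\begin{lemma}\label{lem:mf}
If $r\ge1$, then $0\le F(U)-M(U)\le C\beta|U|^{-1/2}$.
\end{lemma}
The proof adapts known mean-field arguments and is given in the appendix.

\subsection{Adding One Element}
Let $r\ge1$, let $x$ be a soft labelling of a set containing $T$, and let $w\notin T$. The \emph{extension value} of $w$ over $T$ is
\begin{equation}\label{eq:ext}
G_T(x,w)=\max_\rho\Bigl\{\frac kr\avg_{K\subseteq T,\,|K|=k-1}f_{K\cup\{w\}}(x,\rho)+\avg_{A\subseteq T,\,|A|=r-1}\Ent(\rho_A)\Bigr\}.
\end{equation}
Here $\rho_A$ is the soft label of $A\cup\{w\}$, for $A\subseteq T$ with $|A|\le r-1$. Only the labels that $x$ gives to subsets of $T$ are used.

\begin{lemma}\label{lem:cavity}
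Let $|S|=s\ge k$, let $x$ attain $M(S)$, and let $v\notin S$. For $k-1\le t<s$, let $u$ be uniform in $S$ and let $T$ be a uniform $t$-subset of $S\setminus\{u\}$. Then
\[
M(S)-M(S\cup\{v\})\le\frac r{s+1}\bigl(\E\,G_T(x,u)-G_S(x,v)\bigr).
\]
\end{lemma}
\begin{proof}
Extend $x$ by a maximizer of $G_S(x,v)$. The element $v$ lies in a fraction $k/(s+1)$ of the $k$-subsets of $S\cup\{v\}$, and in a fraction $r/(s+1)$ of the $r$-subsets. Hence
\[
M(S\cup\{v\})\ge M(S)+\frac r{s+1}\Bigl(G_S(x,v)-\frac krH_S(x)-\avg_{A\subseteq S,\,|A|=r}\Ent(x_A)\Bigr).
\]
In $G_T(x,u)$ we may choose $\rho_A=x_{A\cup\{u\}}$. Averaging over $u$ and $T$ then gives $\E\,G_T(x,u)\ge\frac krH_S(x)+\avg\Ent(x_A)$. \qed
\end{proof}
So the mean-field value drops only if $x$ suits the old elements better than a new one.

\subsection{Estimating the Value of an Element}
For $r=2$, the maximum in \eqref{eq:ext} has one variable per old element. We study such problems on their own. Let $\nu$ be the uniform measure on a finite set $W$, let $|\Sigma|\le q$ and $j\ge2$, and let $g:(W\times\Sigma)^j\to[0,\beta]$ be symmetric, with $\beta\ge1$. For a probability measure $\mu$ on $W$ and a map $\rho:W\to\Delta(\Sigma)$, let $\mu\rho$ be the measure that gives $(a,c)$ the mass $\mu(a)\rho(a)_c$. Put
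\[
\Lambda(\mu,\rho)=\int g\,d(\mu\rho)^j+\int\Ent(\rho(a))\,d\mu(a),\qquad\val(g)=\max_\rho\Lambda(\nu,\rho).
\]

The function $\Lambda(\nu,\cdot)$ can have many local maxima. We separate them by a quadratic penalty. For $b\in W^{j-1}$ and $z\in W\times\Sigma$, define the vector
\[
\ell_b(z)=\bigl(g(z,(b_1,c_1),\dots,(b_{j-1},c_{j-1}))\bigr)_{c\in\Sigma^{j-1}}.
\]
Its Euclidean norm is at most $R=q^{(j-1)/2}\beta$. Draw $h=\lceil320j^8q^2R^4\rceil$ independent \emph{anchors} $b^1,\dots,b^h$ from $\nu^{j-1}$, and let $\ell=h^{-1/2}(\ell_{b^1},\dots,\ell_{b^h})$. For vectors $y$ of the same dimension with $|y|\le R$, put
\[
\Lambda_y(\mu,\rho)=\Lambda(\mu,\rho)-j^4\Bigl|\int\ell\,d(\mu\rho)-y\Bigr|^2,\qquad\val_y(\mu)=\max_\rho\Lambda_y(\mu,\rho).
\]
Since $|\ell|\le R$, every $\delta$-net $\mathcal N$ of this ball satisfies
\begin{equation}\label{eq:net}
\val(g)-j^4\delta^2\le\max_{y\in\mathcal N}\val_y(\nu)\le\val(g).
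\end{equation}
The next lemma is the key step. It shows that the sampling error of each $\val_y$ is linear in the sample, up to a remainder of order $1/t$.

\begin{lemma}\label{lem:smooth}
With probability at least $0.9$, the anchors have the following property. For every $y$ with $|y|\le R$ there is a function $\psi_y$ with $\int\psi_y\,d\nu=0$ such that, for every $t\ge1$, the empirical measure $\mu$ of $t$ fresh independent samples from $\nu$ satisfies
\[
\E\Bigl(\val_y(\mu)-\val_y(\nu)-\int\psi_y\,d\mu\Bigr)^2\le C\beta^C/t^2.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: good anchors.} For a probability measure $\mu$ on $W$, define
\begin{align*}
\mathcal K_\mu(z,z')&=\int\langle\ell_b(z),\ell_b(z')\rangle\,d\mu^{j-1}(b)-\langle\ell(z),\ell(z')\rangle,\\
e(\mu)&=\iint\sum_{c,c'}\mathcal K_\mu((a,c),(a',c'))^2\,d\mu(a)\,d\mu(a').
\end{align*}
Each value of $\mathcal K_\nu$ is the error of an average of $h$ independent terms bounded by $R^2$. So $\E\,e(\nu)\le q^2R^4/h$, and $e(\nu)\le1/(32j^8)$ with probability at least $0.9$. Fix such anchors.

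\emph{Step 2: concavity.} Suppose $e(\mu)\le1/(16j^8)$. Consider a segment of maps $W\to\Delta(\Sigma)$ with direction $\xi$, and put
\[
\|\xi\|^2=\int\|\xi(a)\|_1^2\,d\mu,\quad Q=\int\Bigl|\int\ell_b\,d(\mu\xi)\Bigr|^2d\mu^{j-1}(b),\quad Q_0=\Bigl|\int\ell\,d(\mu\xi)\Bigr|^2.
\]
By Cauchy--Schwarz,
\[
Q-Q_0=\iint\mathcal K_\mu\,d(\mu\xi)\,d(\mu\xi)\le\sqrt{e(\mu)}\,\|\xi\|^2\le\|\xi\|^2/(4j^4).
\]
At a point $\rho$ inside the segment, the second derivative of $\int g\,d(\mu\rho)^j$ is
\[
j(j-1)\int g\,d\bigl((\mu\xi)^2\otimes(\mu\rho)^{j-2}\bigr)\le j^2\int\Bigl|\int\ell_b\,d(\mu\xi)\Bigr|\,\|\xi(b_1)\|_1\,d\mu^{j-1}(b).
\]
This is at most $j^2\sqrt Q\,\|\xi\|\le j^4Q+\frac14\|\xi\|^2\le j^4Q_0+\frac12\|\xi\|^2$. The penalty has second derivative $-2j^4Q_0$. The entropy has second derivative $-\int\sum_c\xi(a)_c^2/\rho(a)_c\,d\mu\le-\|\xi\|^2$. In total, the second derivative of $\Lambda_y(\mu,\cdot)$ is at most $-\frac12\|\xi\|^2$.

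\emph{Step 3: the maximizer for $\nu$ is almost optimal for $\mu$.} The squared norm in the penalty equals $\iint\langle\ell(z)-y,\ell(z')-y\rangle\,d(\mu\rho)^2$. So $\Lambda_y$ has the same form as $\Lambda$, with a symmetric kernel $g_y$ such that $|g_y|\le C\beta^2$. Let $\rho^*$ maximize $\Lambda_y(\nu,\cdot)$, and put
\[
\varphi_\mu(z)=j\int g_y(z,\cdot)\,d(\mu\rho^*)^{j-1},\qquad\Gamma^2=\int\max_c|\varphi_\mu(a,c)-\varphi_\nu(a,c)|^2\,d\mu(a).
\]
The entropy has infinite slope at the boundary of the simplex, so $\rho^*$ is interior. Hence $\varphi_\nu(a,c)-\log\rho^*(a)_c$ does not depend on $c$. As $\sum_c\xi(a)_c=0$, the derivative of $\Lambda_y(\mu,\cdot)$ at $\rho^*$ in direction $\xi$ is $\int(\varphi_\mu-\varphi_\nu)\,d(\mu\xi)\le\Gamma\|\xi\|$. If $e(\mu)\le1/(16j^8)$, Step 2 now gives
\begin{equation}\label{eq:second}
0\le\val_y(\mu)-\Lambda_y(\mu,\rho^*)\le\sup_\xi\bigl(\Gamma\|\xi\|-\tfrac14\|\xi\|^2\bigr)\le\Gamma^2.
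\end{equation}

\emph{Step 4: sampling.} Let $\mu$ be the empirical measure of $a_1,\dots,a_t$. The quantity $e(\mu)$ is the integral against $\mu^{2j}$ of a function bounded by $C\beta^4$. By (F4) and Markov's inequality, $e(\mu)>1/(16j^8)$ has probability at most $C\beta^C/t^2$. On that event, the difference in \eqref{eq:second} still lies in $[0,C\beta^2]$.

By Jensen's inequality, $\E\,\Gamma^4\le\sum_c\E|\varphi_\mu(a_1,c)-\varphi_\nu(a_1,c)|^4$. Replacing $a_1$ by an independent copy inside $\mu$ changes $\varphi_\mu$ by at most $C\beta^2/t$. So (F4) gives $\E\,\Gamma^4\le C\beta^C/t^2$. Therefore $\val_y(\mu)-\Lambda_y(\mu,\rho^*)$ has second moment at most $C\beta^C/t^2$.

Finally, $\Lambda_y(\mu,\rho^*)$ is the integral against $\mu^j$ of a fixed function bounded by $C\beta^2$, and $\Lambda_y(\nu,\rho^*)=\val_y(\nu)$. The second part of (F4) provides $\psi_y$. \qed
\end{proof}

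\begin{lemma}\label{lem:est}
For every integer $J\ge1$ there is a random list of tuples $T_1,T_2,\dots$ of elements of $W$, whose law does not depend on $g$, with
\[
\sum_i|T_i|^2\le C\beta^CJ^34^J.
\]
From the restrictions of $g$ to the sets $(T_i\times\Sigma)^j$ one can estimate $\val(g)$ with mean squared error at most $C\beta^CJ4^{-J}$.
\end{lemma}
\begin{proof}
Draw anchors, and suppose that they satisfy Lemma \ref{lem:smooth}. Fix $y$. Let $Y_0=\val_y(\mu)$ for a sample of size one. For $l\ge1$, let $\mu$ and $\mu'$ be independent empirical measures of $2^{l-1}$ samples each, and put
\[
Y_l=\val_y\bigl(\tfrac12(\mu+\mu')\bigr)-\tfrac12\bigl(\val_y(\mu)+\val_y(\mu')\bigr).
\]
The constant and linear terms of Lemma \ref{lem:smooth} cancel in $Y_l$, so $\E Y_l^2\le C\beta^C4^{-l}$. The sum $\sum_{l=0}^J\E Y_l$ telescopes to the mean of $\val_y$ on a sample of size $2^J$. By the same lemma, this mean is within $C\beta^C2^{-J}$ of $\val_y(\nu)$.

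For each $l\le J$, average $4^{J-l}$ independent copies of $Y_l$, and add these averages. The result estimates $\val_y(\nu)$ with mean squared error at most $\delta^2:=C\beta^CJ4^{-J}$. A copy of $Y_l$ reads $g$ only on a tuple made of its $2^l$ samples and the anchors. The squared lengths of these tuples add up to at most $\sum_l4^{J-l}(2^l+hj)^2\le C\beta^CJ4^J$. The same tuples serve every $y$.

Take a $2^{-J}$-net $\mathcal N$ as in \eqref{eq:net}. The dimension is at most $hq^{j-1}$, so we can ensure $\log|\mathcal N|\le C\beta^CJ$. Each estimate is within $2\delta$ of its target with probability at least $3/4$. Hence the medians of $C\beta^CJ$ repetitions are within $2\delta$ for all $y\in\mathcal N$, with probability at least $0.9$. By \eqref{eq:net}, their maximum is then within $C\delta$ of $\val(g)$.

Including the choice of anchors, this procedure succeeds with probability at least $0.81$. The median of $CJ$ independent runs fails with probability at most $4^{-J}$. Clipping it to $[0,\beta+\log q]$ gives the stated mean squared error. \qed
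\end{proof}

\section{Domain-Size Generalization}
We now compare the subsample with the population. For a labelling problem on $V=[N]$, let $M_s$ be the mean of $M(S)$ over all $s$-subsets $S$. Restricting a maximizer for $V$ to $S$ shows that $M_s\ge M_N=M(V)$.

\begin{proposition}\label{prop:binary}
If $r\in\{1,2\}$ and $3\le k\le n\le N$, then
\[
M_n-M_N\le C\beta^Cn^{-1/2}\log^4n.
\]
\end{proposition}
\begin{proof}
Fix $n\le s<N$ and put $p=\min(s,N-s)$. Draw a uniform $s$-set $S$, distinct uniform elements $u_1,\dots,u_p$ of $S$, and distinct uniform elements $v_1,\dots,v_p$ of $V\setminus S$. Let $x$ attain $M(S)$. Lemma \ref{lem:cavity} with $t=s-1$ gives
\begin{equation}\label{eq:step}
M_s-M_{s+1}\le\frac r{s+1}\,\E\,\frac1p\sum_{i=1}^p\bigl(G_{S\setminus\{u_i\}}(x,u_i)-G_S(x,v_i)\bigr).
\end{equation}

\emph{Step 1: a class that does not depend on $S$.} Condition on $W=S\cup\{v_1,\dots,v_p\}$. The $u_i$ and $v_i$ then form a uniform tuple of distinct elements of $W$. Let $\alpha=s/|W|\in[\frac12,1]$ and $j=k-1$. Let $\Sigma=\Sigma_2$ if $r=2$, and let $\Sigma$ be a singleton if $r=1$.

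Let $\tau=(S',x')$ range over the $s$-subsets $S'$ of $W$ together with their soft labellings $x'$. For $w\in W$ and $c\in\Sigma_1$, define a symmetric kernel by
\[
g_{\tau,w,c}\bigl((a_1,c_1),\dots,(a_j,c_j)\bigr)=\frac kr\,\alpha^{1-j}f_{\{w,a_1,\dots,a_j\}}
\]
if the $a_i$ are distinct elements of $S'\setminus\{w\}$, and by $0$ otherwise. On the right, the sets avoiding $w$ are labelled by $x'$ and $\{w\}$ has label $c$. If $r=2$, the pair $\{w,a_i\}$ has label $c_i$. These kernels are bounded by $C\beta$. Put
\[
\tilde G_\tau(w)=\begin{cases}\max_c\ \alpha^{-1}\val(g_{\tau,w,c})&\text{if }r=2,\\ \lse_c\ \alpha^{-1}\val(g_{\tau,w,c})&\text{if }r=1.\end{cases}
\]
The set $S'\setminus\{w\}$ is a fraction $\alpha+O(1/s)$ of $W$, and its tuples of distinct elements are a fraction $\alpha^j+O(1/s)$ of $W^j$. At a maximizer, every other element contributes the entropy $\log|\Sigma|$. Comparing with \eqref{eq:ext}, we get
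\[
\tilde G_\tau(w)=G_{S'\setminus\{w\}}(x',w)+(\alpha^{-1}-1)\log|\Sigma|+O(\beta/s).
\]
The constant cancels in \eqref{eq:step}. So by (F3), given $W$, the expectation in \eqref{eq:step} is at most $2\Rad_p(\{\tilde G_\tau\})+C\beta/s$.

\emph{Step 2: covering numbers.} Round each soft label to a probability vector whose entries are multiples of $1/p$. This changes the kernels, and hence $\tilde G_\tau$, by at most $C\beta/p$. So we may consider rounded $\tau$ only.

The restriction of $g_{\tau,w,c}$ to a tuple $T$ depends on $\tau$ only through $T\cap S'$ and the labels of its subsets of size at most two. Call these data the \emph{trace} of $\tau$ on $T$. There are at most $\exp(C|T|^2\log2p)$ traces.

Fix $p$ points of $W$, with empirical $L^2$ norm $\|\cdot\|$, and fix $J$. Apply Lemma \ref{lem:est} to all kernels $g_{\tau,w,c}$ with the same random tuples. Both $\max$ and $\lse$ are $1$-Lipschitz in the supremum norm. We therefore obtain functions $\hat G_\tau$, determined by the traces of $\tau$ on the tuples, such that
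\[
\E\|\hat G_\tau-\tilde G_\tau\|^2\le(\delta_J/4)^2,\qquad\text{where }\delta_J=C\beta^C\sqrt J\,2^{-J}.
\]
Take a maximal family of functions $\tilde G_\tau$ with pairwise distances greater than $\delta_J$, and let $N_J$ be its size. It is a $\delta_J$-net. By Markov's inequality, some outcome of the random tuples gives $\|\hat G_\tau-\tilde G_\tau\|\le\delta_J/2$ for at least three quarters of the family. No two of these members can have the same traces on all tuples. Hence
\[
\log N_J\le C\beta^CJ^34^J\log2p.
\]
Now (F2), with $\delta_0=C\beta^C$ and $J^*=\lceil\log_22p\rceil$, yields
\[
\Rad_p(\{\tilde G_\tau\})\le C\beta^C\sqrt{\frac{\log2p}p}\,\sum_{J\le J^*}J^2\le C\beta^C\zeta(p),\qquad\zeta(p)=p^{-1/2}\log^42p.
\]

\emph{Step 3: summation.} We have shown that $M_s-M_{s+1}\le C\beta^Cs^{-1}\zeta(\min(s,N-s))$. Splitting the sum at $s=N/2$ gives
\begin{equation}\label{eq:sum}
\sum_{s=n}^{N-1}\frac{\zeta(\min(s,N-s))}s\le\sum_{s\ge n}\frac{\zeta(s)}s+\frac2N\sum_{p\le N}\zeta(p)\le C\zeta(n),
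\end{equation}
which proves the claim. \qed
\end{proof}

The exponents in this proof balance exactly. A tuple of length $t$ costs about $t^2$ bits of a labelling, and Lemma \ref{lem:smooth} reduces the variance by a factor $t^2$. For higher arities, a cruder induction gives the following bound. Its proof is in the appendix.

\begin{proposition}\label{prop:general}
For every $r\ge0$ and $\max(k,1)\le n\le N$, we have $M_n-M_N\le C\beta n^{-\gamma_r}$, where $\gamma_r=1/(5\cdot2^r\,r!)$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix a language and quantifier-free formulas, with weights scaled by \eqref{eq:scale}. There is a constant $C$ such that the following holds for all $B\ge1$, $\eta\in(0,1)$ and $k\le n\le N$, and for every population on $V=[N]$. Let $S$ be a uniform $n$-subset of $V$. With probability at least $1-\eta$,
\[
\sup_{\theta\in\Theta_B}|L_S(\theta)-L_V(\theta)|\le\varepsilon,
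\]
where we may take
\begin{enumerate}
\item[(a)] $\varepsilon=CB^C\bigl(\log^4n+\sqrt{\log(1/\eta)}\bigr)/\sqrt n$, if the query and latent predicates have arity at most two;
\item[(b)] $\varepsilon=CB\bigl(n^{-\gamma_r}+\sqrt{\log(1/\eta)/n}\bigr)$, for any arity $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\theta\in\Theta_B$, and let $F$ be one of the two free energies in Lemma \ref{lem:loss}. Lemma \ref{lem:mf} gives
\[
|\E F(S)-F(V)|\le M_n-M_N+CBn^{-1/2}.
\]
We bound the right side by Proposition \ref{prop:binary} in case (a), and by Proposition \ref{prop:general} in case (b).

Exchanging one element of $S$ affects a fraction $k/n$ of the terms of $H_S$, so it changes $F(S)$ by at most $kB/n$. As $\beta$ is a seminorm on $\R^D$, the set $\Theta_B$ has a $(B/n)$-net with at most $(3n)^D$ points. By (F1) and a union bound, with probability at least $1-\eta$ both free energies are within $CB\sqrt{(\log n+\log(1/\eta))/n}$ of their means at every point of the net. The Lipschitz bound in Lemma \ref{lem:loss} extends the estimate to all of $\Theta_B$, at a cost of $2B/n$. \qed
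\end{proof}

\begin{corollary}\label{cor:learn}
In the setting of Theorem \ref{th:main}, let $\hat\theta$ minimize $L_S$ over $\Theta_B$. With probability at least $1-\eta$,
\[
L_V(\hat\theta)\le\min_{\theta\in\Theta_B}L_V(\theta)+2\varepsilon.
\]
\end{corollary}
\begin{proof}
For $\theta\in\Theta_B$ we have $L_V(\hat\theta)\le L_S(\hat\theta)+\varepsilon\le L_S(\theta)+\varepsilon\le L_V(\theta)+2\varepsilon$. \qed
\end{proof}

The learner does not need to know $N$. The size of the population enters only when \eqref{eq:scale} turns $\hat\theta$ into weights.

\begin{remark}
Suppose that $r=1$ and that every formula contains a unary atom, as is usual in collective classification. A DA-MLN \cite{MBGS} then uses the weights $\theta_i/n^{k_i-1}$. These agree with \eqref{eq:scale} up to a factor $1+O(1/n)$, which changes the loss by $O(\|\theta\|_1/n)$. So in this setting the theorem and the corollary also hold for DA-MLNs, with the ball $\|\theta\|_1\le B$ in place of $\Theta_B$.
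\end{remark}

\section{Lower Bounds}
In this section we examine the rate, the variance bound and the restriction on the arity in turn. Learners may be randomized and may know $N$.

\subsection{The Rate}
\begin{proposition}\label{prop:rate}
For each $r\in\{1,2\}$ there is an MLN with one formula such that the following holds for every $n$ and all sufficiently large even $N$. For every learner there is a population on which, with probability at least $1/4$,
\[
L_V(\hat\theta)\ge\min_{\theta\in\Theta_1}L_V(\theta)+c_0/\sqrt n.
\]
\end{proposition}
\begin{proof}
Take a unary evidence predicate $A$ that holds for half of the elements, and an $r$-ary query predicate $Q$. The formula is $A(x_1)\land\neg A(y_1)\land(Q(\mathbf x)\leftrightarrow Q(\mathbf y))$. Write truth values as signs. Let $m_1$ and $m_2$ be the means of the $Q$-atoms whose first argument is inside and outside $A$. The formula has density $(1+m_1m_2)/8+O(1/N)$.

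By Hoeffding's inequality, the fraction of assignments with given means is at most $\exp(-N^r(m_1^2+m_2^2)/4)$. For $|\theta|\le1$ this outweighs the factor $\exp(\binom Nr\theta m_1m_2/8)$. There are polynomially many pairs of means. So, as $N\to\infty$, a population with means $m_1,m_2$ satisfies
\[
L_V(\theta)\le L_V(0)-\theta m_1m_2/8+o(1)\quad(|\theta|\le1),\qquad L_V'(0)=-m_1m_2/8+o(1).
\]

Consider two populations in which $Q$ depends only on its first argument, with $m_1=1$ and $m_2=\pm1/(2\sqrt n)+o(1)$. Permute their elements at random. Since $L_V$ is convex, an output that does not have the sign of $m_2$ has loss at least $L_V(0)$. The parameter $\operatorname{sign}(m_2)\in\Theta_1$ has loss at most $L_V(0)-|m_2|/8+o(1)$.

Up to $o(1)$ in total variation, the subsample consists of $n$ independent elements of three types, with probabilities $(\frac12,\frac{1+m_2}4,\frac{1-m_2}4)$. The KL divergence between the two resulting laws is below $0.3$, so by Pinsker's inequality their total variation distance is below $0.4$. Hence for one of the signs, and some permutation, the learner misses the sign with probability at least $1/4$. \qed
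\end{proof}

\subsection{The Variance Bound}
\begin{proposition}\label{prop:unbounded}
There is an MLN with $r=1$ such that the following holds for all large $N$ and all $n\le N/2$. For every learner there is a population on which $L_V(\hat\theta)\ge\inf_{\theta\in\R}L_V(\theta)+c_0$ with probability at least $1/4$.
\end{proposition}
\begin{proof}
Take the formula $A(x)\land Q(y)$, with evidence $A$ and query $Q$. Let $Q$ hold for $\lfloor3N/4\rfloor$ elements. In population $i\in\{1,2\}$, let $A$ hold exactly on $[i]$. Under the weight $a$, the $Q$-atoms are independent, and those with $y>2$ have log-odds $ia$. Put $\chi(a)=\log(1+e^a)-3a/4$. The loss is at least $(1-O(1/N))\chi(ia)$, and its infimum is at most $\chi(\log3)+O(1/N)$.

The function $\chi$ is strictly convex with its minimum at $\log3$. So $\max(\chi(a),\chi(2a))$ exceeds $\chi(\log3)$ by a positive constant, for all $a$. With probability at least $1/2$ the element $2$ is not sampled. The learner then gives the same output for both populations, and this output fails on one of them. \qed
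\end{proof}

\subsection{Large Weights and Ternary Predicates}
Our last construction makes the query atoms memorize the subsample. It uses the following form of short probabilistically checkable proofs, which is derived in the appendix.

A \emph{test} has $m$ sites, each of which takes a label from a fixed finite alphabet. The labels of the first $d'$ sites are arbitrary signs, and they form the \emph{input} $y$. There are at most $m$ \emph{links}, and each site belongs to at most $C$ of them. A link joins two sites and reads one sign from each of their labels. It is \emph{broken} if these signs differ.

\begin{lemma}\label{lem:pcp}
For every $d\ge2$ there is a code $\Enc:\{\pm1\}^d\to\{\pm1\}^{d'}$ with $d\le d'\le Cd$ and minimum distance at least $c_0d'$, and an $m$ with $d'\le m\le Cd\log^C(2d)$, with the following property. For $j\in[d]$ and $b=\pm1$, let $\mathcal C_{j,b}=\{\Enc(X):X_j=b\}$. There is a test $(j,b)$ such that
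\begin{enumerate}
\item[(i)] every input in $\mathcal C_{j,b}$ extends to a labelling without broken links;
\item[(ii)] every labelling with input $y$ breaks at least $c_0\operatorname{dist}(y,\mathcal C_{j,b})$ links, where $\operatorname{dist}$ is the Hamming distance.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:lower}
There are an MLN with three variables, ternary evidence and binary query predicates, and parameters $\theta_0$, with the following property. For all large $n$ there is a population such that
\[
\E L_S(\lambda\theta_0)-L_V(\lambda\theta_0)\ge\lambda\,n^{-1/4}(\log n)^{-C}-C\qquad\text{for all }\lambda>0.
\]
If a query predicate of arity $r\ge3$ is added to the language, so that the weights and the loss are scaled with this $r$, then
\[
\E L_S(\theta_0)-L_V(\theta_0)\ge n^{-1/4}(\log n)^{-C}.
\]
\end{theorem}
\begin{proof}
Let $\kappa(l)=\E|\epsilon_1+\dots+\epsilon_l|=\sqrt{2l/\pi}+O(1)$, which is nondecreasing in $l$. A vector $a\in[-1,1]^d$ is the mean of a random vector in $\{0,\pm1\}^d$ with $\|a\|_1$ nonzero entries on average. So Jensen's inequality gives
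\begin{equation}\label{eq:kh}
\E|\langle\epsilon,a\rangle|\le\min\bigl\{\kappa(d),\ \sqrt{2\|a\|_1/\pi}+O(1)\bigr\}.
\end{equation}

\emph{The population.} Apply Lemma \ref{lem:pcp} with a large $d$, chosen below. There are three classes of equal size: \emph{claims} $v=(i,j,b)\in[d]^2\times\{\pm1\}$, \emph{sites} $e\in[m]$, and \emph{coins} $\xi=(\xi',\xi'')\in\{\pm1\}^d\times\{\pm1\}^m$. Within each class, all values occur equally often.

A pair $(v,e)$ carries a label of site $e$ in the test $(j,b)$. Thus each claim $v$ has its own labelling of its test. Let $y_v$ be its input, $m_v$ its number of links, and $B_v$ its number of broken links. Let $s_l(v,e)$ be the sign that link $l$ reads at site $e$. The pairs $(e,\xi)$ and $(v,\xi)$ carry signs $z(e,\xi)$ and $z'(v,\xi)$. The triple $(v,e,\xi)$ has the score
\[
\mathbf 1[e\le d']\,z(e,\xi)\,\xi'_i\,y_v(e)+\tfrac12z'(v,\xi)\sum_{l\ni e}\xi''_l\,s_l(v,e),
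\]
and all other triples have score zero.

As a function of the three labels, the score is one of boundedly many tables. Let ternary evidence predicates name the table, and let binary query predicates encode the labels. Take one formula per table entry, with that entry as its parameter. This gives a fixed MLN and a fixed $\theta_0$, for which $f_{\theta_0}$ is the average score of an ordered triple.

\emph{The maximum on the population.} Let $a_i(e)$ be the average of $y_v(e)$ over the claims with first coordinate $i$. With the best signs $z$ and $z'$, the average score of the triples $(v,e,\xi)$ is
\[
\frac1{md}\sum_{e\le d'}\E|\langle\xi',a(e)\rangle|+\frac1m\avg_v\kappa(m_v-B_v).
\]
Term by term, this is at most $I=d'\kappa(d)/(md)+\avg_v\kappa(m_v)/m$.

Fix a small constant $c_1>0$. If $\avg_vB_v\ge c_1d$, the second term falls short of its bound by at least $c_0d\,m^{-3/2}$. Otherwise, match the claims $(i,j,+1)$ with the claims $(i,j,-1)$. By (ii) and the distance of the code, the inputs of matched claims differ in a constant fraction of positions on average. So $\avg_{i,e\le d'}|a_i(e)|\le1-c_0$. By \eqref{eq:kh} and concavity, the first term then falls short by at least $c_0\sqrt d/m\ge c_0d\,m^{-3/2}$. In both cases the average score is at most $I-c_0d\,m^{-3/2}$.

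\emph{The maximum on the subsample.} Call a sampled claim $(i,j,b)$ \emph{lonely} if no other sampled claim has the same $(i,j)$. Choose messages $X_1,\dots,X_d$ with $(X_i)_j=b$ for every lonely claim. Give each claim $(i,j,b)$ a labelling with input $\Enc(X_i)$. By (i), we can do so without broken links for the lonely claims. Let $z(e,\xi)$ be the sign of $\sum_i\xi'_i\Enc(X_i)_e$. Let $z'(v,\xi)$ be the sign of $\sum_{e\in[m]}\sum_{l\ni e}\xi''_ls_l(v,e)$.

This labelling depends only on the sampled claims. Given these, a sampled site and a sampled coin are independent and uniform in their classes. By the symmetry between the indices $i$, a claim $v$ therefore has mean score $d'\kappa(d)/(md)+\kappa(m_v-B_v)/m$. A sampled claim fails to be lonely with probability at most $n/d^2$. So the expected score of a sampled triple $(v,e,\xi)$ is at least $I-nd^{-2}m^{-1/2}$.

\emph{The gap.} Choose $d=\lceil\sqrt n\log^Cn\rceil$, with $C$ so large that $nd^{-2}m^{-1/2}=o(d\,m^{-3/2})$. A uniform ordered triple has the form $(v,e,\xi)$ with probability at least $1/27$. This probability is the same whether the triple is drawn from $V$ or from a random $S$. Writing $f^*(U)$ for the maximum of $f_{\theta_0}$ over the query atoms on $U$, we get
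\[
\E f^*(S)-f^*(V)\ge c_0d\,m^{-3/2}\ge n^{-1/4}(\log n)^{-C}.
\]
Fix the observed query atoms arbitrarily, and note that $\E f_{\theta_0}(\omega\downarrow S)=f_{\theta_0}(\omega)$. For $r=2$ we have
\[
L_U(\lambda\theta_0)=\lambda\bigl(f^*(U)-f_{\theta_0}(\omega\downarrow U)\bigr)+O(1),
\]
which proves the first claim. If an $r$-ary predicate is added that occurs in no formula, the same identity holds with $r!\log2+O(1/|U|)$ in place of $O(1)$. This proves the second claim. \qed
\end{proof}

Thus, for binary predicates, a bound that is linear in the parameter variance cannot have an exponent above $1/4$. Theorem \ref{th:main}(a) reaches the exponent $1/2$ for bounded parameter variance, and it does not extend to any $r\ge3$.

\section{Conclusion}
We proved that a quantifier-free MLN with rescaled weights of bounded parameter variance can be learned on a uniform subsample and used on an arbitrary population of any size. If the query and latent predicates are at most binary, the excess per-atom log-loss is $O(n^{-1/2}\log^4n)$, and this is optimal in the worst case up to the logarithmic factor. This supports the view of \cite{CWM} that parameter variance governs domain-size generalization, and it does so for the likelihood of the target set itself.

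Several questions remain. We have not determined the optimal exponent for $r\ge3$, where Theorem \ref{th:lower} limits the agreement of the two losses but not the performance of every learner. We have not optimized the logarithmic factors or the constants. Finally, a per-atom bound is most informative for dense data. Sparse populations call for a different normalization, and probably for a different way of sampling.

\section*{Appendix}

\begin{proof}[of Lemma \ref{lem:mf}]
The lower bound is the variational formula for $\lse$, restricted to product measures. For the upper bound let $n=|U|$. The sets of size less than $r$ have at most $\exp(Cn^{r-1})$ labellings. So, at a cost of $C/n$, we may fix their labels. From now on $A$ ranges over the $r$-subsets of $U$.

Put $P=\binom nrH_U$ and $M'=\binom nrM(U)$. The gradient of $P$ at a labelling $\sigma$ is
\[
h^\sigma_A(c)=\binom nr\binom nk^{-1}\sum_{K\supseteq A}f_K(\sigma^{A\to c}),
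\]
where $\sigma^{A\to c}$ gives $A$ the label $c$. Let $\mathcal H$ be the convex hull of the $h^\sigma$. By multilinearity, it also contains the gradients at soft labellings. By the mean value theorem, $P(\sigma)-P(x)\le\max_{h\in\mathcal H}\langle h,\sigma-x\rangle$, where we view $\sigma$ as a family of point masses. Also $P(x)+\sum_A\Ent(x_A)\le M'$. The minimax theorem gives
\begin{align*}
P(\sigma)-M'&\le\min_x\max_{h\in\mathcal H}\Bigl(\langle h,\sigma-x\rangle-\sum_A\Ent(x_A)\Bigr)\\
&=\max_{h\in\mathcal H}\sum_A\bigl(h_A(\sigma_A)-\lse(h_A)\bigr).
\end{align*}

Let $Z_A(c)$ be independent centred Gumbel variables, so that $\E\max_c(h_A(c)+Z_A(c))=\lse(h_A)$. Applying this identity to one set at a time, and using $\max\E\le\E\max$, gives the bound $\log\sum_\sigma e^{P(\sigma)}\le\E\max_\sigma(P(\sigma)+\sum_AZ_A(\sigma_A))$ of \cite{HJ}. Therefore
\[
\log\sum_\sigma e^{P(\sigma)}-M'\le\E\max_{h\in\mathcal H}\sum_A\Bigl(\max_c\bigl(h_A(c)+Z_A(c)\bigr)-\lse(h_A)\Bigr).
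\]
For fixed $h$ the summands are independent and centred. By symmetrization, the right side is at most $2\E\max_h\sum_A\epsilon_A\max_c(h_A(c)+Z_A(c))$.

Maurer's inequality \cite{Mau} states that $\E\sup_h\sum_A\epsilon_A\psi_A(h_A)\le\sqrt2\,\E\sup_h\sum_{A,c}\epsilon_{A,c}h_A(c)$ whenever the $\psi_A$ are $1$-Lipschitz in the Euclidean norm. We apply it conditionally on the $Z_A$. It remains to bound the expected maximum over $\sigma$ of
\[
\sum_{A,c}\epsilon_{A,c}h^\sigma_A(c)=\binom nr\binom nk^{-1}\sum_{|A'|=k-r}\ \sum_{A\subseteq U\setminus A',\,c}\epsilon_{A,c}\,f_{A\cup A'}(\sigma^{A\to c}).
\]
For fixed $A'$, the inner sum has at most $Cn^r$ terms. It depends on $\sigma$ only through the at most $Cn^{r-1}$ sets that meet $A'$. By (F2), its expected maximum is at most $C\beta n^{r-1/2}$. Since $\binom nr\binom n{k-r}\le C\binom nk$, the whole expression obeys the same bound. Dividing by $\binom nr$ finishes the proof. \qed
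\end{proof}

\begin{proof}[of Proposition \ref{prop:general}]
We use induction on $r$. For $r=0$ there is a single label $c$, and $M(U)=\lse_cH_U(c)$. Since $\E H_S(c)=H_V(c)$, the claim follows from (F1).

Let $r\ge1$ and $n\le s<N$. Put $p=\min(\lfloor s/2\rfloor,N-s)$ and $t=\lceil p^{1/(2r)}\rceil$. We claim that
\[
M_s-M_{s+1}\le C\beta s^{-1}\min(s,N-s)^{-\gamma_r}.
\]
Extension values lie in $[0,C\beta]$, so Lemma \ref{lem:cavity} gives this for bounded $p$. We may thus assume $k\le t\le p$.

Draw a uniform $s$-set $S$, a uniform $t$-subset $T$ of $S$, distinct uniform $u_1,\dots,u_p\in S\setminus T$, and distinct uniform $v_1,\dots,v_p\in V\setminus S$. Let $x$ attain $M(S)$. For fixed $S$ and $v\notin S$, the map $T\mapsto G_T(x,v)$ is the mean-field value of a labelling problem on $S$. This problem has arity $r-1$, width $k-1$ and strength $k\beta/r$. By induction,
\[
\E_TG_T(x,v)\le G_S(x,v)+C\beta t^{-\gamma_{r-1}}.
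\]

Given $T$ alone, the $u_i$ and $v_i$ form a uniform tuple of distinct elements of $V\setminus T$. Round the soft labels to multiples of $1/p$, at a cost of $C\beta/p$. There are then at most $\exp(Ct^r\log2p)$ functions $G_T(x,\cdot)$. By (F2) and (F3),
\[
\E\bigl(G_T(x,u_1)-G_T(x,v_1)\bigr)\le C\beta\sqrt{t^r\log(2p)/p}\le C\beta p^{-1/5}.
\]
Since $\gamma_r=\gamma_{r-1}/(2r)\le1/5$, Lemma \ref{lem:cavity} proves the claim. The proposition follows from \eqref{eq:sum}, which also holds for $\zeta(p)=p^{-\gamma_r}$. \qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:pcp}]
We use two published results. First, there are systematic binary codes of constant rate and constant relative distance with encoding circuits of linear size \cite{Spi}. For such a code, membership in $\mathcal C_{j,b}$ is decided by a circuit of size $O(d)$.

Second, there are assignment testers of quasi-linear size (\cite[Section 9]{Dinur}, building on \cite{BSS}). That is, a circuit of size $s$ can be turned into at most $s\,\mathrm{polylog}(s)$ constraints, each on at most two variables. The variables are the Boolean inputs of the circuit and auxiliary variables over a fixed alphabet. An accepted input extends to an assignment that satisfies all constraints. If an input is at relative distance $\delta$ from the accepted inputs, every extension violates at least a fraction $c_0\delta$ of the constraints.

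Apply this to the circuit for $\mathcal C_{j,b}$. By repeating all constraints equally often, we may assume that there are at least $d'$ of them. Create one site for each input position, labelled by a sign. Create one site for each constraint, labelled by a satisfying assignment to its variables, written as a string of signs. The copies of one bit of one variable, across all sites, form a \emph{cloud}. As in \cite{PY}, join each cloud by a graph of bounded degree and constant edge expansion, and let these edges be the links. Add idle sites so that all tests have the same number $m$ of sites, and at most $m$ links. Property (i) is immediate.

Suppose that a labelling with input $y$ breaks $B'$ links. By expansion, at most $CB'$ copies differ from the majority of their cloud. Assign each variable its bitwise majority, or an arbitrary value if that string encodes none. A constraint whose copies all agree with the majority is satisfied, so at most $CB'$ constraints are violated. As there are at least $d'$ constraints, the input part of this assignment is within Hamming distance $CB'$ of $\mathcal C_{j,b}$. It is also within distance $CB'$ of $y$. This proves (ii). \qed
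\end{proof}
\end{document}
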